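\documentclass[reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\Rl}{\mathbb{R}^l}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\ue}{u^\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal Regularity for Impulse Control of Nondegenerate Jump Diffusions in a Random Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the degree of smoothness of the value function in a non-Markovian impulse
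control problem. The state is a multidimensional jump diffusion whose coefficients depend
on a general random environment. The data are bounded and Lipschitz, the discount rate is
large, and the transaction cost is subadditive with a positive fixed part. The diffusion
term is uniformly elliptic and $C^{1,1}$, and its Brownian motion is independent of the
environment. Jumps that do not depend on the state may form any c\`adl\`ag process of the
environment, and they do not enter the estimates. If the sizes and Lipschitz constants of
the state-dependent jumps lie in $L^\alpha\cap L^2$ of the L\'evy measure,
$1\le\alpha<2$, then the value function is $C^{1,2/\alpha-1}$. In dimension at least two
this exponent is optimal. Thus jumps of finite variation leave the $C^{1,1}$ regularity of
the diffusion case intact, while jumps of infinite variation can destroy it.
\end{abstract}

\maketitle

\section{Introduction}

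We ask how smooth the value function of an impulse control problem is when the controlled
$n$-dimensional jump diffusion $X(t)$ lives in a random environment, so that the Markov
property is lost.

The environment is a filtration $\bG=(\G_t)_{t\ge0}$. Left alone, the state follows
\begin{equation}\label{sde}
dX(t)=\mu(t,X(t))dt+\sigma(t,X(t))dW(t)
+\int_{\Rl}j(t^-,X(t^-),z)\widetilde N(dt,dz)+dZ(t),\quad X(0)=x .
\end{equation}
The Brownian motion $W$ is independent of $\bG$. Everything else belongs to the
environment: the random coefficients, the compensated Poisson random measure
$\widetilde N$ with L\'evy measure $\nu$, and the c\`adl\`ag process $Z$. Nothing is
assumed about the law of $Z$. It may be a L\'evy process without moments that jumps together
with $N$, a Hawkes process, or a fractional Brownian motion.

A control $V=(\tau_1,\xi_1;\tau_2,\xi_2;\dots)$ adds $\xi_i$ to the state at time $\tau_i$.
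Given a running cost $f$, which may also be random, and a transaction cost $B$, we set
\begin{equation}\label{value}
J_x[V]=\E\Big(\int_0^\infty e^{-rt}f(t,X(t))dt+\sum_i e^{-r\tau_i}B(\xi_i)\Big),
\qquad u(x)=\inf_V J_x[V].
\end{equation}

\medskip\noindent\textbf{HJB and Regularity.}
For a Markov process with generator $r-\mathcal L$, the value function solves
\begin{equation}\label{HJB}\tag{HJB}
\max(\mathcal Lu-f,\ u-\mathcal Mu)=0,\qquad \mathcal Mu(x)=\inf_\xi\{u(x+\xi)+B(\xi)\}.
\end{equation}
For nondegenerate diffusions the best possible regularity is $C^{1,1}$; see
\cite{BL,CF,Jain}. Guo and Wu \cite{GW} proved $W^{2,p}_{\rm loc}$ regularity for general
subadditive costs. They used the fact that an optimal impulse lands well inside the
continuation region, where interior elliptic estimates are available. Davis, Guo and Wu
\cite{DGW} found that the same regularity holds in the presence of jumps, provided that the
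jump coefficient and its Lipschitz constant $C_j(z)$ belong to $L^1(\nu)$. They asked for
the degree of smoothness of $u$ in general, and they noted that jumps might lower it.
Bayraktar, Emmerling and Menaldi \cite{BEM} obtained $W^{2,p}_{\rm loc}$ regularity for
jumps of infinite variation as well, and Chen and Guo \cite{CG} treated a finite horizon.
So no loss of smoothness has appeared in this Markovian theory. Its proofs treat the jumps
as a perturbation of the diffusion, and the resulting bounds depend on the size of the jumps.

Without the Markov property, optimal impulse controls can be constructed from Snell
envelopes \cite{DHH}. The dynamic programming equation becomes a backward stochastic PDE
\cite{Peng}. For such equations there is an $L^2$ theory with a given obstacle
\cite{QW,YT}, and a Schauder theory without obstacles \cite{TW,LTY}. These results do not
give pointwise bounds on derivatives in the presence of the implicit obstacle
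$\mathcal Mu$, and we know of no such bounds for \eqref{sde}--\eqref{value}.

\medskip\noindent\textbf{Our work.}
We assume bounded Lipschitz data, a uniformly elliptic $C^{1,1}$ diffusion coefficient, a
subadditive cost with a fixed part, and the lower bound on $r$ used in \cite{DGW}. Let
$C_j(z)$ bound both the size and the Lipschitz constant of $j(t,\cdot,z)$, and suppose that
$C_j\in L^\alpha(\nu)\cap L^2(\nu)$. We prove the following.
\begin{itemize}
\item If $\alpha=1$, then $u\in C^{1,1}(\Rn)$ (Theorem \ref{thm one}).
\item If $1<\alpha<2$, then $u\in C^{1,2/\alpha-1}(\Rn)$ (Theorem \ref{thm alpha}).
\item For $n\ge2$ these exponents cannot be improved, even with constant $\sigma$ and with
fixed plus proportional costs (Theorem \ref{thm sharp}).
\end{itemize}
The bounds do not depend on $Z$ or on $\bG$. In particular smooth fit holds in every
environment. Within this class, integrability plays no role for the part of the jumps that
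is independent of the state, and it decides the regularity for the remaining part. For
linear equations, estimates that are unaffected by added independent noise go back to
Krylov and Priola \cite{KP}. Their method solves the equation for each path of the noise
and then averages, which is not possible for a controller who cannot see the future. We
note that \cite{DGW} allows unbounded data, which we do not.

The exponent has a simple meaning. In time $t$ the state-dependent jumps move the state by
about $t^{1/\alpha}$, while the diffusion smooths over the distance $h=t^{1/2}$. In the
Markov case, compensated jumps have no first order effect on the value. In a random
environment a jump may also carry news about the gradient of the value. The first order
effect then survives, and it has size $t^{1/\alpha}=h^{2/\alpha}$.

Two difficulties arise in the proof. First, a target of an impulse is no longer protected
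by its distance from the action region, because the environment can move that region
arbitrarily fast. We replace the separation in space of \cite{GW} by a separation in time:
soon after an optimal impulse, a second one is unlikely. Second, the inequality
$\mathcal Lu\le f$ gives no information on $D^2u$, because the generator of the
environment is not under control. We use instead a Bernstein function that is convex in the
solution, so that the arrival of information cannot increase its supremum. These two ideas
give an interior $C^{1,1}$ estimate (Theorem \ref{thm interior}), from which both
regularity theorems follow.

\section{Assumptions and Notations}\label{sec ass}

Let $\bG$ satisfy the usual conditions. Let $N$ be a $\bG$-Poisson random measure on
$\R^+\times\Rl$ with $\sigma$-finite intensity $dt\,\nu(dz)$, and let $Z$ be a
$\bG$-adapted c\`adl\`ag process with $Z(0)=0$. The Brownian motion $W$ is independent of
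$\G_\infty$, and $(\mathcal F_t)$ is the completed filtration generated by $W$ and $\bG$.
An \emph{admissible control} consists of $(\mathcal F_t)$-stopping times
$0\le\tau_1\le\tau_2\le\cdots\le\infty$ tending to infinity, and
$\mathcal F_{\tau_i}$-measurable impulses $\xi_i\in\Rn$.

The random fields $\mu,\sigma,f$ and $j(\cdot,\cdot,z)$ are jointly measurable and
$\bG$-adapted. They are c\`adl\`ag in $t$ with respect to the supremum norm in $x$. The
following conditions are in force throughout, for all values of the arguments.
\begin{itemize}
\item[\textbf{(A1)}] The functions $\mu$, $\sigma$ and $j$ are Lipschitz in $x$ with
deterministic constants $C_\mu$, $C_\sigma$ and $C_j(z)$. For some $\Lambda>0$ and
$\alpha\in[1,2]$,
\[
|\mu|+|\sigma|+|D^2\sigma|\le\Lambda,\qquad |j(t,x,z)|\le C_j(z),\qquad
\int_{\Rl}(C_j^\alpha+C_j^2)\,d\nu\le\Lambda .
\]
\item[\textbf{(A2)}] The matrix $a=\frac12\sigma\sigma^{\sf T}$ satisfies $a\ge\lambda I$
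with $\lambda>0$.
\item[\textbf{(A3)}] $0\le f\le\Lambda$ and $|f(t,x)-f(t,y)|\le\Lambda|x-y|$.
\item[\textbf{(A4)}] For some $K>0$, the Borel function $B:\Rn\to[K,\infty]$ is not
identically infinite, and
\[B(\xi+\xi')+K\le B(\xi)+B(\xi').\]
\item[\textbf{(A5)}] $r>2C_\mu+C_\sigma^2+\int C_j^2\,d\nu$.
\end{itemize}

Here $D$ denotes derivatives in $x$, and matrices carry the Euclidean norm. A constant is
\emph{structural} if it depends only on $n,\alpha,\lambda,\Lambda,K,r$. The letter $C$
always denotes a structural constant. For a random field $\vf$ we write
\[
|\vf|_\infty=\sup_x|\vf(x)|,\qquad \|\vf\|=\operatorname*{ess\,sup}_\omega|\vf|_\infty,
\qquad \delta_h^2\vf(x)=\vf(x+h)+\vf(x-h)-2\vf(x).
\]
Conditional expectations of smooth random fields are taken with regular conditional laws,
so that identities between them hold for all $x$ at once.

Let $1<\beta\le2$. A bounded continuous function with $|\delta_h^2u|\le M|h|^\beta$ for all
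$h$ belongs to $C^{1,\beta-1}(\Rn)$, and its norm is controlled by $M+|u|_\infty$
\cite[Chapter V, \S4]{Stein}. It therefore suffices to bound second differences.

\section{Preliminary Results}

We first reduce the problem to smooth data and to an environment that changes only at grid
times. The process $X-Z$ solves an equation of the same form without $Z$, with coefficients
$\mu(t,\cdot+Z(t))$ and so on. These satisfy \textbf{(A1)}--\textbf{(A5)} with the same
constants. \emph{From now on we take $Z=0$.}

\begin{lemma}\label{lem stab}
Let $X$ and $X'$ start from the same point and correspond to two sets of coefficients and
two controls, with cumulative impulses $\Xi(t)=\sum_{\tau_i\le t}\xi_i$ and $\Xi'(t)$. Then
$\E\sup_{t\le T}|(X-\Xi)-(X'-\Xi')|^2$ is at most
\[
C_T\,\E\int_0^T\Big(|\mu-\mu'|_\infty^2+|\sigma-\sigma'|_\infty^2
+\int|j-j'|_\infty^2\,d\nu+\min(|\Xi-\Xi'|^2,1)\Big)dt .
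\]
\end{lemma}
\begin{proof}
The process $X-\Xi$ solves an equation without impulses, with the bounded Lipschitz
coefficients $\mu(t,\cdot+\Xi(t))$ and so on. Apply the inequalities of Doob and Gronwall.
\end{proof}

Since $f$ is bounded and Lipschitz, the lemma shows that the infimum in \eqref{value} may
be restricted to controls with a bounded number of bounded impulses.

\begin{lemma}\label{lem smooth}
The function $u$ is a pointwise limit of value functions of problems that satisfy
\textup{\textbf{(A1)}--\textbf{(A5)}} with $\lambda/2$ and $K/2$ in place of $\lambda$ and
$K$, and that have the following property.
\begin{itemize}
\item[\textup{\textbf{(S)}}] The measure $\nu$ is finite. The fields $\mu,\sigma,j,f$ are
smooth in $x$, and their derivatives of each order $i\ge0$ are uniformly bounded. The cost
$B$ is smooth, its derivatives of each order $i\ge1$ are bounded, and $B(\xi)\to\infty$ as
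$|\xi|\to\infty$.
\end{itemize}
\end{lemma}
\begin{proof}
Restrict $\nu$ to $\{1/k<C_j<k\}$ and mollify the coefficients in $x$. By Lemma
\ref{lem stab}, the costs converge uniformly in the control. Next put
\[
B_k(\xi)=\inf_\eta\{B(\eta)+|\eta|/k+k|\xi-\eta|\}.
\]
This function is Lipschitz, satisfies \textbf{(A4)}, and lies between $K+|\xi|/k$ and
$B(\xi)+|\xi|/k$. The upper bound gives $\limsup u_k\le u$ for the corresponding values.

Conversely, take a control whose total cost under $B_k$ is at most $\Lambda/r+1$. Replace
each $\xi_i$ by a measurably chosen $\eta_i$ with
$B(\eta_i)+k|\xi_i-\eta_i|\le(1+1/k)B_k(\xi_i)$. Then
$\E\sup_{t\le T}|\Xi-\Xi'|\le C_T/k$, so the running cost changes by $o(1)$, uniformly in
the control. Hence $u_k\to u$.

Finally mollify $B_k$, with uniform error $\delta$. This lowers the constant in
\textbf{(A4)} by at most $3\delta$, and it changes the value by a factor between
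$1-\delta/K$ and $1+\delta/K$.
\end{proof}

Structural bounds on first and second differences pass to pointwise limits. So we may
assume \textbf{(S)} in all proofs up to the end of Section \ref{sec proof}.

Fix an integer $T$. Let $\Delta$ be a negative power of $2$ with $\Delta\le1/r$, and let
$t_k=k\Delta$. Write $\sigma_k=\sigma(t_k,\cdot)$ and $a_k=a(t_k,\cdot)$. Let
$f_k=f(t_k,\cdot)$ if $t_k<T$, and $f_k=0$ otherwise. Define the random maps
\[
R_{k+1}(x)=\Delta\,\mu(t_k,x)+\int_{(t_k,t_{k+1}]}\int_{\Rl}j(t_k,x,z)\widetilde N(dt,dz).
\]
In the \emph{discrete problem} on $[0,T+1]$, the controller may apply one impulse at time
$t_k$. The state then follows $dX^\Delta=\sigma_k(X^\Delta)dW$ and pays $f_k(X^\Delta)$. At
time $t_{k+1}$ it is moved by $x\mapsto x+R_{k+1}(x)$. Let $u^{T,\Delta}$ be the value of
this problem.

\begin{lemma}\label{lem disc}
$\limsup_{\Delta\to0}|u^{T,\Delta}(x)-u(x)|\le\Lambda e^{-rT}/r$.
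\end{lemma}
\begin{proof}
Take a control with a bounded number of impulses. Postpone each impulse to the next grid
time, and merge those that coincide. By \textbf{(A4)} the transaction costs do not increase.
By Lemma \ref{lem stab} the running cost converges as $\Delta\to0$. So it suffices to
compare $X$ and $X^\Delta$ under the same grid control.

For $t_k<t<t_{k+1}$ we have $\E|X^\Delta(t_{k+1}^-)-X^\Delta(t)|^2\le C\Delta$. Moreover
$X^\Delta(t_{k+1}^-)$ is measurable with respect to $W$ and $\G_{t_k}$, so the jump terms
of both processes are martingales in the filtration $\sigma(W)\vee\G_t$. The frozen
coefficients converge in the supremum norm for almost every $t$. Gronwall's inequality
therefore gives $\sup_{t\le T}\E|X^\Delta(t)-X(t)|^2\to0$, uniformly over grid controls.
The running cost after time $T$ is at most $\Lambda e^{-rT}/r$.
\end{proof}

On $[t_k,t_{k+1})$ define
\[\cP=-\partial_t-\tr(a_k(x)D^2).\]
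For each $\omega$, let $P_{t,s}\vf$ be the value at time $t$ of the bounded solution of
$\cP\psi=0$, continuous in time, with $\psi(s)=\vf$.

\begin{lemma}\label{lem linear}
Every smooth function $\psi$ satisfies
\begin{equation}\label{bern}
\begin{aligned}
\cP|D\psi|^2&\le2D\psi\cdot D\cP\psi-\lambda|D^2\psi|^2+C|D\psi|^2,\\
\cP|D^2\psi|^2&\le2D^2\psi:D^2\cP\psi+C|D^2\psi|^2 .
\end{aligned}
\end{equation}
If $0<s-t\le1$, then
\begin{gather}
|D^iP_{t,s}\vf|^2\le C(s-t)^{-i}P_{t,s}(\vf^2),\qquad i=1,2,\label{L1}\\
|D^2P_{t,s}\vf|\le C\min\{(s-t)^{-1/2}|D\vf|_\infty,\ |D^2\vf|_\infty\}.\label{L2}
\end{gather}
\end{lemma}
\begin{proof}
We have $\cP(\psi^2)\le2\psi\cP\psi-2\lambda|D\psi|^2$. Apply this to the derivatives of
$\psi$, and use
\[
|\cP D\psi-D\cP\psi|\le C|D^2\psi|,\qquad |\cP D^2\psi-D^2\cP\psi|\le C(|D^2\psi|+|D^3\psi|).
\]
Young's inequality gives \eqref{bern}. Now let $\psi(t)=P_{t,s}\vf$. For suitable
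structural constants $C_1,C_2$, the three functions
\[
C_1\psi^2+C_2(s-t)|D\psi|^2+(s-t)^2|D^2\psi|^2,\quad
e^{-C_1(s-t)}\big(C_2|D\psi|^2+(s-t)|D^2\psi|^2\big),\quad e^{-C_1(s-t)}|D^2\psi|^2
\]
are subsolutions of $\cP$. The maximum principle gives \eqref{L1} and \eqref{L2}.
\end{proof}

\section{Penalized Solutions}

We approximate the value by smooth random fields. Let $\pi$ be the standard Gaussian
measure on $\Rn$ and let $0<\ve<1$. For a bounded function $v$ put
\[
w[v](x,\xi)=v(x)-v(x+\xi)-B(\xi),\qquad Q[v](x)=\int e^{w[v](x,\xi)/\ve}\,\pi(d\xi).
\]
Penalties that integrate over the impulses appear in \cite{KMPZ}, and a related entropic
regularization appears in \cite{CDY}. The functional $Q$ is convex in $v$. Assumption
\textbf{(A4)} says that
\begin{equation}\label{gap}
w(x,\xi)+w(x+\xi,\xi')\le w(x,\xi+\xi')-K .
\end{equation}
Define $\ue$, which depends also on $T$ and $\Delta$, backwards from $\ue(T+1)=0$ by
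\begin{equation}\label{pen}
\begin{cases}
\cP\ue+r\ue+Q[\ue]=f_k&\text{on }[t_k,t_{k+1})\times\Rn,\\
\ue(t_{k+1}^-,x)=\E\big[\ue(t_{k+1},x+R_{k+1}(x))\,\big|\,\G_{t_k}\big].
\end{cases}
\end{equation}
The equation is solved for each $\omega$, so $\ue$ is $\G_{t_k}$-measurable on
$[t_k,t_{k+1})$. For $t\ge T$ it does not depend on $x$.

\begin{lemma}\label{lem exist}
Problem \eqref{pen} has a unique bounded solution, and $-1/r\le\ue\le\Lambda/r$. For fixed
$\ve$, $T$ and $i$, the norm $\|D^i\ue(t)\|$ is bounded uniformly in $t$ and $\Delta$.
\end{lemma}
\begin{proof}
The equation is semilinear, and it is locally solvable by contraction. We have $Q[v]>0$,
and $Q[v]\le1$ wherever $v$ is within $K$ of its infimum. The maximum principle gives the
stated bounds, so the solution is global.

We bound derivatives by induction on $i$, with constants $C'$ independent of $\Delta$.
Differentiating the equation as in \eqref{bern} gives
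$\cP|D^i\ue|^2\le C'(1+\|D^i\ue(t)\|^2)$. By \textbf{(S)}, each conditional moment of order
at least one of the $C^i$ norm of $R_k$ is at most $C'\Delta$. Hence
$\|D^i\ue(t_k^-)\|\le(1+C'\Delta)\|D^i\ue(t_k)\|+C'\Delta$. Apply Gronwall's inequality.
\end{proof}

Given $s\le T+1$, let $\tilde u$ solve \eqref{pen} on $[0,s]$ with all the maps $R_k$
replaced by zero and with $\tilde u(s)=\ue(s)$. Put $L=4\Lambda/r$.

\begin{lemma}\label{lem compare}
We have $|D\ue|\le L$ and $|D\tilde u|\le L$. If $\Delta\le\theta\le1$, then
\[|\ue(t)-\tilde u(t)|\le C\theta^{1/\alpha}\qquad\text{for }s-\theta\le t\le s.\]
\end{lemma}
\begin{proof}
Let each of $v,v'$ be $\ue$ or $\tilde u$, with associated maps $R_k,R_k'$. Let $\cK$ be the
generator of two solutions of $dX=\sigma_k(X)dW$ driven by the same $W$. By the mean value
theorem, $\Psi(t,x,y)=v(t,x)-v'(t,y)$ satisfies
\[
(-\partial_t-\cK+r)\Psi+\int\varrho\,[\Psi(x,y)-\Psi(x+\xi,y+\xi)]\,\pi(d\xi)=f_k(x)-f_k(y),
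\]
with a bounded function $\varrho(t,x,y,\xi)\ge0$. The integral vanishes on functions of
$d=x-y$. So $\Psi\le\phi(t,d)$ for any deterministic $\phi\ge0$ that dominates $\Psi$ at the
final time and satisfies
\[
(-\partial_t-\cK+r)\phi\ge\Lambda|d|,\qquad
\phi(t_k^-,d)\ge\E\big[\phi(t_k,d+R_k(x)-R'_k(y))\,\big|\,\G_{t_{k-1}}\big].
\]

Let $\langle d\rangle=(|d|^2+\eta^2)^{1/2}$ with $0<\eta\le1$, and let
$b=C_\mu+\frac12\int C_j^2d\nu$. Then $\cK\langle d\rangle\le\frac12C_\sigma^2\langle d\rangle$,
and Jensen's inequality gives
\[
\E\big[\langle d+R_k(x)-R_k(y)\rangle\,\big|\,\G_{t_{k-1}}\big]\le e^{b\Delta}\langle d\rangle .
\]
By \textbf{(A5)}, $b+\frac12C_\sigma^2\le r/2$. For $v=v'=\ue$ we may therefore take
$\phi=\frac12Le^{b(t-t_k)}\langle d\rangle$ on $[t_k,t_{k+1})$. For $v=v'=\tilde u$ we may
take $\phi=L\langle d\rangle$. Letting $\eta\to0$ gives the Lipschitz bounds.

Next, for every $y\in\Rn$,
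\[
\langle d+y\rangle-\langle d\rangle-y\cdot D\langle d\rangle
\le\min(2|y|,|y|^2/\eta)\le2|y|^\alpha\eta^{1-\alpha}.
\]
By It\^o's formula and \textbf{(A1)}, it follows that
$\E[\langle d\pm R_k(x)\rangle|\G_{t_{k-1}}]\le\langle d\rangle+C\Delta\eta^{1-\alpha}$.
To compare $\ue$ and $\tilde u$, in either order, we may thus take
\[
\phi=L\langle d\rangle+C\Delta\eta^{1-\alpha}\,\#\{k:t<t_k\le s\}.
\]
Choose $\eta=\theta^{1/\alpha}$ and $d=0$.
\end{proof}

Below, ``for small $\ve$ and $\Delta$'' means that $\ve$ is small enough and that $\Delta$
is then small enough, depending on $\ve$.

\begin{lemma}\label{lem constraint}
For small $\ve$ and $\Delta$, we have $w[\ue]\le\sqrt\ve$ and $w[\tilde u]\le\sqrt\ve$.
\end{lemma}
\begin{proof}
In this proof $C'$ and $c'>0$ may depend on $B$, but not on $\ve$ or $\Delta$. Let
$\bar w(t)=\sup_{x,\xi}w[\ue](t,x,\xi)$. The first two derivatives of $B$ are bounded, so
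\[
\E\big[B(\xi+R_k(x+\xi)-R_k(x))\,\big|\,\G_{t_{k-1}}\big]\le B(\xi)+C'\Delta .
\]
Hence $\bar w(t_k^-)\le\operatorname{ess\,sup}\bar w(t_k)+C'\Delta$. Between grid times,
$F(t,x,y)=w(t,x,y-x)$ satisfies
\[(-\partial_t-\cK)F\le C'-Q(x)+Q(y).\]
Suppose that $\bar w(t)\ge\sqrt\ve/2$ and $F(t,x,y)\ge\bar w(t)-\ve$. By \eqref{gap},
$w(t,y,\cdot)\le\ve-K$, and so $Q(y)\le1$. The vector $y-x$ lies in a fixed ball, because
$B\to\infty$. Since $w$ is Lipschitz in $\xi$, it follows that
$Q(x)\ge c'\ve^ne^{1/(2\sqrt\ve)}$. For small $\ve$ we get $(-\partial_t-\cK)F\le-C'$ at all
such points.

By the maximum principle, as $t$ decreases, $\bar w$ decreases at rate at least $C'$ while it
exceeds $\sqrt\ve/2$. By induction $\bar w(t_k)\le\sqrt\ve/2$ for all $k$, and
$\bar w\le\sqrt\ve/2+C'\Delta\le\sqrt\ve$ at all times. The argument for $\tilde u$ is the
same, with no increase at grid times.
\end{proof}

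\begin{theorem}\label{thm conv}
For every $x$,
$\displaystyle\limsup_{\ve\to0}\limsup_{\Delta\to0}|\E\ue(0,x)-u(x)|\le\Lambda e^{-rT}/r$.
In particular $u$ is $L$-Lipschitz.
\end{theorem}
\begin{proof}
Take a grid control and denote its cost in the discrete problem by $J$. It\^o's formula,
\eqref{pen} and the independence of $W$ and $\bG$ give
\[
\E\ue(0,x)=J+\E\Big(\sum_ie^{-r\tau_i}w_i-\int_0^{T+1}e^{-rt}Q[\ue](t,X^\Delta(t))\,dt\Big),
\]
where $w_i$ is the value of $w[\ue]$ at the $i$-th impulse. Since
$K\,\E\sum_ie^{-r\tau_i}\le J$, Lemma \ref{lem constraint} yields
$\E\ue(0,x)\le(1+\sqrt\ve/K)u^{T,\Delta}(x)$.

For the converse, apply an impulse with $w>-\sqrt\ve$ at each grid time at which one exists.
By \eqref{gap}, the state after each decision satisfies $\sup_\xi w\le-\sqrt\ve$, and hence
$Q\le e^{-1/\sqrt\ve}$. By Lemma \ref{lem exist}, $Q[\ue]$ is Lipschitz in $(t,x)$ between
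grid times, uniformly in $\Delta$. Therefore
\[
\E\ue(0,x)\ge(1-\sqrt\ve/K)u^{T,\Delta}(x)-e^{-1/\sqrt\ve}/r-o(1)\qquad\text{as }\Delta\to0.
\]
Lemma \ref{lem disc} completes the proof.
\end{proof}

\section{Regularity of Value Function}

The central tool is an interior estimate for the penalized problem without the maps $R_k$.

\begin{theorem}[Interior $C^{1,1}$ estimate]\label{thm interior}
There are structural constants $A_0,\ve_0,C>0$ with the following property. Let
$0<\theta\le1$, $0<A\le A_0$ and $\ve\le\min(A,\ve_0)$. Let $v$ and $g$ be random fields on
$[t_*,t_*+\theta]\times\Rn$ that are $\G_{t_k}$-measurable on each $[t_k,t_{k+1})$, and
whose spatial derivatives of each order $i\ge0$ are uniformly bounded. Suppose that
\begin{gather}
\cP v+Q[v]=g\ \text{ on each }[t_k,t_{k+1}),\qquad
v(t_{k+1}^-)=\E[v(t_{k+1})\,|\,\G_{t_k}],\label{eq v}\\
|Dv|\le2L,\qquad w[v]\le2\sqrt\ve,\qquad |\delta_h^2v|\le A\ \text{ for }|h|\le\sqrt\theta .
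\label{hyp v}
\end{gather}
Put $G=1+\sup_t\big(\|g(t)\|+\|g(t)\|^{1/2}\|Dg(t)\|^{1/2}\big)$. Then
\[\|D^2v(t_*)\|\le C\,(A/\theta+G).\]
\end{theorem}

We prove this in the next section, and first draw its consequences.

\subsection{Special Case: $\alpha=1$}
For jumps of finite variation we follow the bootstrap idea of \cite{DGW} and move the jump
term into the running cost.

\begin{theorem}[$C^{1,1}$-Regularity]\label{thm one}
Assume \textup{\textbf{(A1)}--\textbf{(A5)}} with $\alpha=1$. Then
$\|u\|_{C^{1,1}(\Rn)}\le C$, where $C$ depends only on $n,\lambda,\Lambda,K,r$.
\end{theorem}
\begin{proof}
Let $S_*=\sup_t\|D^2\ue(t)\|$, which is finite. Put
\[
g_k(x)=\Delta^{-1}\E\big[\ue(t_{k+1},x+R_{k+1}(x))-\ue(t_{k+1},x)\,\big|\,\G_{t_k}\big].
\]
Since $\int C_j\,d\nu\le\Lambda$, we have
$\E[\,|R_{k+1}|_\infty+|DR_{k+1}|_\infty\,|\,\G_{t_k}]\le C\Delta$. Hence
\[\|g_k\|\le C,\qquad \|Dg_k\|\le C(1+S_*).\]
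Define $v(t)=\ue(t)-(t-t_k)g_k$ on $[t_k,t_{k+1})$. Then $v$ satisfies \eqref{eq v} with
\[
g=f_k-r\ue+g_k+\big\{(t-t_k)\tr(a_kD^2g_k)+Q[v]-Q[\ue]\big\}.
\]
For fixed $\ve$ and $T$, Lemma \ref{lem exist} and \textbf{(S)} bound $g_k$ in $C^3$,
uniformly in $\Delta$. So, as $\Delta\to0$, the term in braces tends to zero in $C^1$, and
$v-\ue$ tends to zero in $C^2$.

For small $\ve$ and $\Delta$, Lemmas \ref{lem compare} and \ref{lem constraint} now give
\eqref{hyp v} with $A=A_0$ and $\sqrt\theta=\min(1,A_0/(4L))$. Also $G\le C(1+S_*^{1/2})$.
Apply Theorem \ref{thm interior} at every $t_*\le T$, and recall that $D^2\ue=0$ after time
$T$. We obtain $S_*\le C(1+S_*^{1/2})$, and therefore $S_*\le C$. By Theorem \ref{thm conv},
$|\delta_h^2u|\le C|h|^2$.
\end{proof}

The theorem has the following consequence in the Markovian setting of \cite{DGW}.

\begin{corollary}
Suppose that the data are deterministic and that the jump coefficient is $j_0(z)+j(x,z)$.
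Assume \textup{\textbf{(A1)}--\textbf{(A5)}} for $\mu,\sigma,j,f,B$ with $\alpha=1$. Assume
only $\int\min(|j_0|^2,1)\,d\nu<\infty$ for $j_0$, whose jumps larger than one are left
uncompensated. Then $u\in C^{1,1}(\Rn)$, with a bound independent of $j_0$.
\end{corollary}
\begin{proof}
Let $Z$ be the L\'evy process built from $j_0$ and $N$.
\end{proof}

\subsection{More General Case: $1<\alpha<2$}
Now the functions $g_k$ need not be uniformly bounded. We instead remove the jumps on short
time intervals and iterate over scales, in the manner of Campanato.

\begin{theorem}[$C^{1,2/\alpha-1}$-Regularity]\label{thm alpha}
Assume \textup{\textbf{(A1)}--\textbf{(A5)}} with $1<\alpha<2$. Then
$\|u\|_{C^{1,2/\alpha-1}(\Rn)}\le C$, where $C$ depends only on
$n,\alpha,\lambda,\Lambda,K,r$.
\end{theorem}
\begin{proof}
Let $\beta=2/\alpha\in(1,2)$. Fix $T$ and put
\[
m(\rho)=\limsup_{\ve\to0}\,\limsup_{\Delta\to0}\ \sup_{t}\ \sup_{|h|\le\rho}\|\delta_h^2\ue(t)\|.
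\]
This function is nondecreasing, and $m(\rho)\le2L\rho$. Let $t_*\le T$ and
$\theta=\rho^2\le1$. Let $\tilde u$ be the field of Lemma \ref{lem compare} with final time
$s=t_*+\theta$. Then $|\ue-\tilde u|\le C\rho^\beta$ on $[t_*,s]$.

For small $\ve$ and $\Delta$, the field $\tilde u$ satisfies \eqref{eq v} and \eqref{hyp v}
with $g=f_k-r\tilde u$ and $A=m(\rho)+C\rho^\beta$. We have $G\le C$. Also $A\le A_0$ once
$\rho$ is at most a structural constant $\rho_0$. Theorem \ref{thm interior} gives
$\|D^2\tilde u(t_*)\|\le C\rho^{-2}(m(\rho)+\rho^\beta)$. Hence
\begin{equation}\label{iter}
m(\eta\rho)\le C\eta^2m(\rho)+C\rho^\beta\qquad\text{for }0<\eta<1,\ \rho\le\rho_0 .
\end{equation}
Since $\beta<2$, we can fix $\eta$ with $C\eta^2\le\eta^\beta/2$. The numbers
$b_i=m(\eta^i\rho_0)/(\eta^i\rho_0)^\beta$ then satisfy $b_{i+1}\le b_i/2+C$, so they are
bounded. Thus $m(\rho)\le C\rho^\beta$ for all $\rho$. By Theorem \ref{thm conv},
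$|\delta_h^2u|\le C|h|^\beta$.
\end{proof}

\begin{corollary}[Smooth fit]
Assume \textup{\textbf{(A1)}--\textbf{(A5)}} with $1\le\alpha<2$, and let $\G_0$ be trivial.
If $u(x)=u(x+\xi)+B(\xi)$, then $Du(x)=Du(x+\xi)$, and
\[0\le\mathcal Mu(y)-u(y)\le C|y-x|^{2/\alpha}\qquad\text{for all }y\in\Rn.\]
\end{corollary}
\begin{proof}
An impulse at time zero is admissible, so $u\le\mathcal Mu\le u(\cdot+\xi)+B(\xi)$. The
difference of the two outer functions is $C^{1,2/\alpha-1}$, and it attains its minimum
value zero at $x$.
\end{proof}

\begin{remark}
The theorems do not require $\G_0$ to be trivial. They therefore apply, with the same
constants, to the problem restarted at any time $t$ and conditioned on any event of $\G_t$
of positive probability.
\end{remark}

\subsection{Optimality of the Exponent}

\begin{theorem}\label{thm sharp}
Let $n\ge2$, $1<\alpha\le2$ and $2/\alpha<\beta<2$. There is a problem satisfying
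\textup{\textbf{(A1)}--\textbf{(A5)}}, with $Z=0$, $\mu=0$, $\sigma=\sqrt2I$,
$B(\xi)=1+\sum_i|\xi_i|$, a deterministic smooth $j(x,z)$ and a random running cost, such
that near the origin
\[u(x)=(\text{a smooth function})-c\,(x_1)_+^{\beta},\qquad c>0 .\]
There is also a problem with $j=0$ whose value function is not $C^2$.
\end{theorem}

The value function in this example is explicit. The construction is given in the appendix.

\section{Proof of Theorem \ref{thm interior}}\label{sec proof}

Write $w=w[v]$ and $Q=Q[v]$, and let $M(t)=\|\,|D^2v(t)|+Q(t)\|$. Let $t^*=t_*+\theta$.
Choose $s_0\in[t_*,t^*)$ with
\[(t^*-s_0)M(s_0)\ge\tfrac12\sup_t\,(t^*-t)M(t),\]
and put $S=4M(s_0)$. Then $M\le S$ on the first half of $[s_0,t^*]$, and
$\theta M(t_*)\le\frac12(t^*-s_0)S$.

Let $\delta\in(0,1)$ be a structural constant, to be fixed at the end. The constants $C$
below do not depend on it. We take $A_0=\delta^3$, and we take $\ve_0$ small in terms of
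$\delta$ and $K$. Set
\[\tau=A/(\delta S),\qquad s_i=s_0+i\tau .\]
If $8\tau>t^*-s_0$, then $\theta M(t_*)\le4A/\delta$. If $\delta S<G$, then
$M(t_*)\le G/\delta$. In both cases the theorem holds. So suppose that
\begin{equation}\label{case}
8\tau\le t^*-s_0,\qquad 1\le G\le\delta S .
\end{equation}
In particular $M\le S$ on $[s_0,s_4]$. We shall prove that
\begin{equation}\label{goal}
M(s_0)\le C\sqrt\delta\,S .
\end{equation}
For small $\delta$ this contradicts $M(s_0)=S/4$, so that \eqref{case} cannot occur.

\medskip\noindent\emph{Step 1. The linear part.}
For $t\in[t_k,t_{k+1})$ let $\bP_{t,s}=\E[P_{t,s}\,\cdot\,|\,\G_{t_k}]$. The operator
$P_{t,t_{k+1}}$ is linear and $\G_{t_k}$-measurable, so it commutes with this conditional
expectation. Therefore \eqref{eq v} gives
\begin{equation}\label{duhamel}
v(t)=\vf_s(t)-\int_t^s\bP_{t,s'}Q(s')\,ds',\qquad
\vf_s(t):=\bP_{t,s}v(s)+\int_t^s\bP_{t,s'}g(s')\,ds' .
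\end{equation}
By Jensen's inequality, \eqref{L1} and \eqref{L2} remain true for $\bP$, with $\|\cdot\|$ in
place of $|\cdot|_\infty$.

Mollify $v(s)$ at scale $\sqrt\tau$ with an even kernel. By \eqref{hyp v}, the error is at
most $A$, and the Hessian of the mollified function is at most $CA/\tau$. Taking the
geometric mean of \eqref{L1} and \eqref{L2}, we also have
$|D^2\bP_{t,s'}g(s')|\le CG(s'-t)^{-3/4}$. Hence
\begin{equation}\label{lin}
|D^2\vf_s(t)|\le C(A/\tau+G)\le C\delta S\qquad\text{if }s_0\le t\text{ and }t+\tau\le s\le s_4 .
\end{equation}

\medskip\noindent\emph{Step 2. The Hessian is small at targets.}
Call $\xi$ \emph{active} at $(t,x)$ if $w(t,x,\xi)\ge-\sqrt\ve$. We claim that if
$t\in[s_0,s_3]$ and $\xi$ is active at $(t,x)$, then at $y=x+\xi$,
\begin{equation}\label{target}
Q(t,y)\le1,\qquad |D^2v(t,y)|\le C\delta S .
\end{equation}
By \eqref{gap}, $w(t,y,\cdot)\le3\sqrt\ve-K<0$, which gives the first bound. For the second,
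keep $\xi$ fixed and consider the slack of this impulse as a function of its target:
\[\ell(s,y')=2\sqrt\ve-w(s,y'-\xi,\xi)\ge0 .\]
The equation gives $|\partial_tv|\le CS$, so $|\cP\ell|\le CS$. At grid times, $\ell$
satisfies the same martingale condition as $v$. As in \eqref{duhamel},
\[\bP_{t,s}\ell(s)(y)\le3\sqrt\ve+CS(s-t).\]
If some impulse is active at $(s,y')$, then \eqref{gap} gives $\ell(s,y')\ge K/2$. If none
is active, then $Q(s,y')\le e^{-1/\sqrt\ve}$. In either case $Q^2\le CS^2(\ell+\sqrt\ve)$.
This is the separation in time. Together with \eqref{L1}, it yields
\[
|D^2\bP_{t,s}Q(s)(y)|\le\frac{CS}{s-t}\Big(\ve^{1/4}+\sqrt{S(s-t)}\Big).
\]
For $s-t\le\ve^4$ we use instead \eqref{L2} and $|DQ|\le4LS/\ve$. Integrating,
\[
\int_t^{t+\tau}|D^2\bP_{t,s}Q(s)(y)|\,ds
\le CS\big(\ve+\ve^{1/4}|\log\ve|+\sqrt{S\tau}\big)\le C\delta S,
\]
because $S\tau=A/\delta\le\delta^2$. Now \eqref{duhamel} and \eqref{lin}, with $s=t+\tau$,
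prove \eqref{target}.

\medskip\noindent\emph{Step 3. The penalty is small.}
This step is an inequality of Lewy--Stampacchia type. Let
\[\cD=\ve^{-2}\int e^{w/\ve}|Dw|^2\,d\pi .\]
By the chain rule and \textbf{(A2)},
$\cP Q\le\ve^{-1}\int e^{w/\ve}\,\cP w\,d\pi-\lambda\cD$. With $y=x+\xi$, we have
\[
\cP w=g(x)-g(y)-Q(x)+Q(y)+\tr\big[(a_k(x)-a_k(y))D^2v(y)\big].
\]
For active $\xi$, this is at most $C\delta S-Q(x)$, by \eqref{case} and \eqref{target}. For
the other $\xi$ it is at most $CS-Q(x)$, and there
$e^{w/\ve}\le e^{-1/\sqrt\ve}\le\delta\ve$. Thus, on $[s_0,s_3]$,
\begin{equation}\label{PQ}
\cP Q\le\ve^{-1}Q\,(C\delta S-Q)+C\delta S-\lambda\cD .
\end{equation}
By convexity, $Q(t_{k+1}^-)\le\E[Q(t_{k+1})|\G_{t_k}]$. So a deterministic upper bound on
$Q$ is preserved across grid times. Since $\delta S\ge1$, the function
$C_1\delta S+\ve/(s_3-t)$ is a supersolution of \eqref{PQ} for a large structural constant
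$C_1$. Moreover $\ve/\tau=\ve\delta S/A\le\delta S$. The maximum principle gives
\begin{equation}\label{LS}
Q\le C\delta S\qquad\text{on }[s_0,s_2].
\end{equation}

\medskip\noindent\emph{Step 4. The Hessian is small everywhere.}
On $[s_0,s_1]$ let $\psi=v-\vf_{s_2}$ and $H=D^2\psi$. Then $\cP\psi=-Q$, and $\psi$
satisfies the martingale condition at grid times. By \eqref{duhamel}, \eqref{L1}, \eqref{LS}
and \eqref{lin},
\begin{equation}\label{psi}
|D\psi|\le C\delta S\sqrt\tau,\qquad |H|\le CS .
\end{equation}
With $\zeta=(s_1-t)/\tau\in[0,1]$, consider
\[\Theta=\zeta|H|^2+\kappa_1\tau^{-1}|D\psi|^2+\kappa_2SQ .\]
Including the penalty in a Bernstein function is a device from the theory of gradient
constraints; see \cite{Evans,Wiegner}. What matters here is that $\Theta$ is convex in
$(\psi,v)$.

We have
\[
D^2Q=\int e^{w/\ve}\big(\ve^{-1}D^2w+\ve^{-2}Dw\otimes Dw\big)d\pi,\qquad
D^2w=H+D^2\vf_{s_2}(x)-D^2v(y).
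\]
For active $\xi$, \eqref{lin} and \eqref{target} give $-2H:D^2w\le-|H|^2+C\delta^2S^2$. For
the other $\xi$ we have $-2H:D^2w\le-|H|^2+CS^2$ and $e^{w/\ve}\le\delta\ve$. Since
$\tau\le1$, \eqref{bern} gives
\[
\cP(\zeta|H|^2)\le C\tau^{-1}|H|^2+\ve^{-1}Q\,(C\delta^2S^2-\zeta|H|^2)+C\delta S^2+CS\cD .
\]
By the Cauchy--Schwarz inequality, $|DQ|^2\le Q\cD$. So \eqref{bern} also gives
\[
\cP\big(\kappa_1\tau^{-1}|D\psi|^2\big)\le-\frac{\lambda\kappa_1}{\tau}|H|^2
+\frac{C\kappa_1}{\tau}|D\psi|^2+\frac{\kappa_1^2|D\psi|^2Q}{S\tau^2}+S\cD .
\]
Add these two inequalities to $\kappa_2S$ times \eqref{PQ}. Choose the structural constant
$\kappa_1$ to absorb the term $C\tau^{-1}|H|^2$, and $\kappa_2$ to absorb the terms in
$S\cD$. By \eqref{LS} and \eqref{psi}, we have $0\le\Theta-\zeta|H|^2\le C\delta S^2$, and
we arrive at
\[
\cP\Theta\le\ve^{-1}Q\,(C\delta S^2-\Theta)+C\delta S^2/\tau,\qquad \Theta(s_1)\le C\delta S^2 .
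\]
At grid times, $\Theta(t_{k+1}^-)\le\E[\Theta(t_{k+1})|\G_{t_k}]$ by convexity. Comparison
with $C\delta S^2(1+\zeta)$ gives $|H(s_0)|^2\le\Theta(s_0)\le C\delta S^2$. Together with
\eqref{lin} and \eqref{LS}, this proves \eqref{goal}, and hence the theorem. \qed

\appendix
\section{Proof of Theorem \ref{thm sharp}}

It suffices to treat $n=2$, since the data can be taken independent of any further
coordinates. Put $p=\beta/2\in(1/\alpha,1)$. Choose $\gamma\in(1/p,\alpha)$ and let
$q=p-1/\gamma>0$. We shall arrange that the news carried by the jumps acts like an extra
running cost of order $t^{p-1}$, which an impulse can avoid.

\medskip\noindent\emph{Step 1. A self-similar profile.}
For $t>0$ and $s\in\R$ let
\[\Gamma(t,s)=\int_0^\infty\big(e^{-ys-y^2t}-1+ys\big)\,y^{-1-2p}\,dy .\]
The integral converges because $\frac12<p<1$. We have $\Gamma_{ss}=-\Gamma_t>0$ and
$\Gamma(c^2t,cs)=c^{2p}\Gamma(t,s)$ for $c>0$. For $s>0$, the function extends to $t=0$ as a
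positive multiple of $s^{2p}$. Hence $\Gamma(1,s)\to\infty$ as $s\to+\infty$. The same holds
as $s\to-\infty$, because there $\Gamma_{ss}(1,s)\to\infty$.

So $\Gamma(1,\cdot)$ has a unique minimum point $s_*$. Euler's relation gives
$2p\,\Gamma(1,s_*)=2\Gamma_t(1,s_*)<0$. Multiply $\Gamma$ by a positive constant so that
$\Gamma(1,s_*)=-1$, and set
\[\Phi(t,s)=\big(t^p+\Gamma(t,s)\big)\mathbf 1_{\{s>s_*\sqrt t\}}\ge0 .\]
This function is continuous for $t\ge0$. For $t>0$ it is $C^1$, with locally bounded
$\Phi_{ss}$. It satisfies
\begin{equation}\label{Phi}
\Phi_t+\Phi_{ss}=p\,t^{p-1}\mathbf 1_{\{s>s_*\sqrt t\}},\qquad \Phi(0,s)=c\,s_+^\beta,\quad c>0 .
\end{equation}

\medskip\noindent\emph{Step 2. The environment.}
Let $\nu(dz)=|z|^{-2-\gamma}\mathbf 1_{\{|z|<1\}}dz$ on $\R^2$, and let $\bG$ be generated
by $N$. For $0<t\le1$ put
\[E_t=\{z:\vartheta t^{1/\gamma}<|z|<t^{1/\gamma}\},\]
where $\vartheta\in(0,1)$ is chosen so that $\nu(E_t)=q/t$. Then
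$\int_{E_t}|z|\,d\nu=2c_0t^{1/\gamma-1}$ with $c_0>0$.

The atoms $(s,z)$ of $N$ with $z\in E_s$ accumulate at $s=0$ and nowhere else. Let $\mathbf n_t$
be the direction $z/|z|$ of the last such atom up to time $t$. For a small $\kappa\in(0,1]$,
let $Y_t=\kappa t^q\mathbf n_t$ on $(0,1]$. Put $Y_0=0$, and $Y_t=Y_1$ for $t>1$. Since
$\int_{E_t}(z/|z|-\mathbf n_{t^-})\,d\nu=-q\,\mathbf n_{t^-}/t$, we have
\[
dY_t=\kappa t^q\int_{E_t}\Big(\frac z{|z|}-\mathbf n_{t^-}\Big)\widetilde N(dt,dz),\qquad 0<t\le1 .
\]
Thus $Y$ is a martingale with $|Y|\le1$.

\medskip\noindent\emph{Step 3. The candidate.}
Let $\mathbf e(s)=(\cos s,\sin s)$. Choose smooth functions $h,\chi,\ell$ on $\R$, bounded
together with their derivatives, as follows:
\begin{itemize}
\item $0\le h\le1$, with $h=1$ on $[-2,2]$ and $h=0$ outside $[-3,3]$;
\item $0\le\chi\le1$, with $\chi=1$ on $(-\infty,3]$ and $\chi(4)=0$;
\item $|\ell'|\le1$, with $\ell(s)=-s$ on $[-3,4]$.
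\end{itemize}
Define
\[j(x,z)=(0,j_2(x,z)),\qquad j_2(x,z)=h(x_1)\,z\cdot\mathbf e'(x_2).\]
Then \textbf{(A1)} holds with $C_j$ a multiple of $|z|$, because $\gamma<\alpha$. Fix $r$ as
in \textbf{(A5)}. With $\kappa'=\kappa c_0/p$, set
\[
U(t,x)=\ell(x_1)+Y_t\cdot\mathbf e(x_2)+\big[\chi(x_1)-\kappa'h(x_1)\Phi(t\wedge1,x_1)\big].
\]
Take $\kappa$ so small that the bracket has values in $[0,1]$. The other two terms are
$1$-Lipschitz in $x_1$ and $x_2$ respectively. Therefore
\begin{equation}\label{UB}
U(t,x)\le U(t,x+\xi)+B(\xi)\qquad\text{for all }t,x,\xi .
\end{equation}
Equality holds for $\xi=(4-x_1,0)$ when $x$ lies in
\[\mathcal A_t=\{x:|x_1|\le3,\ x_1\le s_*\sqrt{t\wedge1}\}.\]

\medskip\noindent\emph{Step 4. The drift of $U$.}
Between impulses, and for $t<1$, the simultaneous jumps of $Y$ and $X_2$ contribute
\[
\kappa t^q\int_{E_t}\Big(\frac z{|z|}-\mathbf n_t\Big)\cdot
\big(\mathbf e(x_2+j_2)-\mathbf e(x_2)\big)\,d\nu
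\]
to the drift of $U(t,X(t))$. Replace the last factor by $j_2\mathbf e'(x_2)$. By the
rotational symmetry of $\nu$, the result is
\[\kappa c_0h(x_1)t^{q+1/\gamma-1}=\kappa'p\,t^{p-1}h(x_1).\]
The error and its gradient in $x$ are $O(t^q\int_{E_t}|z|^2d\nu)=O(t^{q+2/\gamma-1})$,
which tends to zero as $t\to0$. By \eqref{Phi}, the main term cancels the term
$-\kappa'h(\Phi_t+\Phi_{ss})$ of the drift outside $\mathcal A_t$. The remaining terms of
the drift are
\[
\ell''+\chi''-\kappa'(h''\Phi+2h'\Phi_s)
+Y_t\cdot\Big(\mathbf e''+\int\big[\mathbf e(x_2+j_2)-\mathbf e-j_2\mathbf e'\big]d\nu\Big).
\]
They are bounded and Lipschitz in $x$, uniformly in $t$, since $\Phi_{ss}$ is bounded on
$(0,1]\times\{2\le|s|\le3\}$.

For $t\ge1$ the same remaining terms appear. The only other term is then
$-\kappa'h\Phi_{ss}(1,x_1)$, which equals
$-\kappa'h\Gamma_{ss}(1,x_1)(1-\mathbf 1_{\mathcal A_t})$.

In all cases, the drift has the form $b(t,x)+m(t,x)$, where
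\[
m=\kappa'h(x_1)\mathbf 1_{\mathcal A_t}\times
\begin{cases}p\,t^{p-1},&t<1,\\ \Gamma_{ss}(1,x_1),&t\ge1,\end{cases}
\]
is nonnegative. The field $b$ is $\bG$-adapted, bounded, uniformly Lipschitz in $x$, and
c\`adl\`ag in $t$ for the supremum norm.

\medskip\noindent\emph{Step 5. Verification.}
Add a constant to $U$ so that $f:=rU-b$ is nonnegative. Then \textbf{(A3)} holds for a
suitable $\Lambda$. It\^o's formula applies to $\Phi(t,X_1(t))$ for $t>0$, since $X_1$ is a
multiple of a Brownian motion between impulses. It extends to $t=0$, since $t^{p-1}$ is
integrable. For every control of finite cost we obtain
\[
J_x[V]=U(0,x)+\E\int_0^\infty e^{-rt}m(t,X(t))\,dt
+\E\sum_ie^{-r\tau_i}\big[U(\tau_i,X^i+\xi_i)+B(\xi_i)-U(\tau_i,X^i)\big],
\]
where $X^i$ is the state just before the $i$-th impulse. By \eqref{UB}, $J_x[V]\ge U(0,x)$.

Equality holds for the control that moves $X_1$ to $4$ whenever $X(t)\in\mathcal A_t$. This
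control is admissible and has finite cost, because $X_1$ must travel a distance of at least
one between impulses. Hence $u=U(0,\cdot)$. By \eqref{Phi}, near the origin
\[u(x)=\text{const}-x_1-\kappa'c\,(x_1)_+^\beta .\]

Finally, take $j=0$ and $Y=0$, and use $\Phi(1,x_1)$ at all times. Translate $\Phi(1,\cdot)$
so that $s_*=0$. The computation for $t\ge1$ then gives a value function whose second
derivative jumps across $\{x_1=0\}$. \qed

\end{document}
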